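\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\palgo}{\texttt{ProjFGD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Xo}{X^{\star}}
\newcommand{\Uo}{U^{\star}}
\newcommand{\Go}{G^{\star}}
\newcommand{\Zo}{Z^{\star}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Provable Burer--Monteiro factorization\\ for all convex spectral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
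\maketitle

\begin{abstract}
We analyze projected factored gradient descent (\palgo), which minimizes a restricted $\mu$-strongly convex and $L$-smooth function of $X=UU^\top$ by projected gradient steps on $U$. Park et al.\ stated a local linear rate for the trace constraint and asked about more general sets. We prove such a rate for every closed convex constraint on the eigenvalues of $X$, with constants that do not depend on the set. We also enlarge the radius of convergence from $\frac1{200}\frac{\mu}{L}\frac{\sigma_r(\Xo)}{\sigma_1(\Xo)}\sigma_r(\Uo)$ to $\frac1{30}\sqrt{\mu/L}\,\sigma_r(\Uo)$, which is optimal up to an absolute factor. One additional non-spectral linear constraint can destroy any radius of this kind.

We show that the distance to the solution can increase in a single step, contrary to the earlier statement. Our proof therefore uses a different Lyapunov function, built from the measured relative entropy of quantum information theory.
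\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:X}
\min_{X\in\Sym^n}\ f(X)\quad\text{subject to}\quad X\succeq0,\ X\in\C',
\end{equation}
where $\Sym^n$ is the space of symmetric matrices, $f$ is (restricted) smooth and strongly convex, and $\C'$ is convex. When the solution $\Xo$ has small rank $r$, the substitution $X=UU^\top$ of Burer and Monteiro \cite{BM} avoids eigendecompositions of size $n$. It leads to
\begin{equation}\label{eq:U}
\min_{U\in\R^{n\times r}}\ f(UU^\top)\quad\text{subject to}\quad U\in\C:=\{U: UU^\top\in\C'\}.
\end{equation}

Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi \cite{Park16} studied projected gradient descent on \eqref{eq:U}, which they named \palgo. Their main theorem requires the projection onto $\C$ to be a multiplication by a scalar. This confines it to Frobenius balls,\footnote{Under this hypothesis the gradient of the squared distance to $\C$ is radial. For $nr\ge2$ the distance is then constant on spheres about the origin, so the compact convex set $\C$ is a ball.} that is, to an upper bound on $\tr X$. Its radius of convergence also shrinks in proportion to the condition number of $\Xo$. They left other constraint sets as an open problem.

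\paragraph{Our approach.} We ask only that the constraint be a convex condition on eigenvalues.
\begin{assumption}\label{ass:C}
The set $\C'\subseteq\Sym^n$ is closed and convex, and $Q\C'Q^\top=\C'$ for every orthogonal $Q$.
\end{assumption}
Examples are all Schatten and Ky Fan norm balls, the constraint $\tr X=1$, lower bounds on the von Neumann entropy, and their intersections. The factored set $\C$ need not be smooth, bounded or convex.

With an active constraint, $\nabla f(\Xo)\Uo$ can be large, and the projection has to cancel it. An approximate cancellation would leave errors proportional to $\|\nabla f(\Xo)\|_2$, which would shrink the radius. We construct a function for which the cancellation produces no error at all.

\paragraph{Contributions.}
\begin{itemize}
\item We prove local linear convergence of \palgo{} for every set in Assumption~\ref{ass:C} (Theorem~\ref{thm:main}). Relative to $\sigma_r(\Uo)$, the radius is $\frac1{30}\sqrt{\mu/L}$. It is independent of $\C'$, $n$, $r$, $\nabla f(\Xo)$ and the condition number of $\Xo$. No strict complementarity or constraint qualification is needed.
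\item The guarantee extends to certain rank-$r$ local solutions that do not solve \eqref{eq:X}, as occur with noisy data (Theorem~\ref{thm:noisy}).
\item The radius, and the rate at a given step size, are optimal up to absolute factors (Proposition~\ref{prop:sharp}). Orthogonal invariance cannot be dropped, and the one-step contraction asserted in \cite[Theorem 3.1]{Park16} is false (Proposition~\ref{prop:bad}). Our theorem restores the linear convergence claimed there.
\end{itemize}

\subsection{Related work}
The closest work is \cite{Park16} and its version for quantum tomography \cite{Kyr18}, which has a radius of the same form. Both build on the unconstrained analysis of \cite{BKS}. Chen and Wainwright \cite{CW} allow general convex sets of factors, under local descent and smoothness conditions that must be verified for each model.

Without constraints, the scale $\sqrt{\mu/L}$ is known. It appears for rectangular factorizations in \cite{Park18}. Bi, Zhang and Lavaei \cite{BZL} prove a Polyak--{\L}ojasiewicz inequality on a ball of this order when $\nabla f(\Xo)=0$. We do not improve their constants in those settings. Our example for the radius adapts the spurious critical points of \cite{ZJSL,ZZ}.

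For linear equality constraints, growth properties of the factored problem are studied in \cite{BDM,Ding}. McRae and Zhang \cite{MZ} give sharp landscape results under nuclear norm regularization. Optimality conditions on low-rank spectral sets are derived in \cite{LXZ}. Garber \cite{Gar19,Gar26} analyzes low-rank methods on the spectrahedron that compute eigenvectors of $n\times n$ matrices. We know of no earlier radius or rate for \palgo{} that holds across spectral sets.

Our Lyapunov function borrows from several sources. For commuting matrices, gradient flow on the factor is entropic mirror descent \cite{Gun,AW}, which suggests using a relative entropy. We use the measured relative entropy \cite{Donald} in the variational form of \cite{BFT}. We compare it with the factor distance through the optimal measurement of Fuchs and Caves \cite{FC}, and we control it with the Fourier method for matrix means of Hiai and Kosaki \cite{HK}. The facts we need about it are proved below.

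\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:alg} states the results and key lemmas. Section~\ref{sec:app} gives applications and Section~\ref{sec:disc} lists open questions. The proofs and an initialization are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order. Put $\|M\|_{(r)}^2=\sum_{i\le r}\sigma_i(M)^2$. If $F$ has rank at most $r$, then
\begin{equation}\label{eq:rnorm}
|\ip{M}{F}|\le\|M\|_{(r)}\|F\|_F,\qquad \|MF\|_F\le\|M\|_{(r)}\|F\|_2 .
\end{equation}
For rank at most $2r$, the first bound holds with an extra factor $\sqrt2$.

Throughout, $\Uo\in\C$ has rank $r$, $\Xo=\Uo U^{\star\top}$, and $P_\perp$ is the orthogonal projector onto $\ker\Xo$. We abbreviate
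\[
\lambda_i=\sigma_i(\Xo),\qquad \Go=\nabla f(\Xo)\in\Sym^n,\qquad \beta=L\|\Xo\|_2+\|\Go\|_2 .
\]

\begin{definition}
For $U,V\in\R^{n\times r}$, let $\dist(U,V)=\min\{\|U-VR\|_F: R\in\R^{r\times r},\ R^\top R=I\}$.
\end{definition}

We use two published inequalities. The first, from \cite{Tu}, is
\begin{equation}\label{eq:tu}
\|UU^\top-VV^\top\|_F^2\ge2(\sqrt2-1)\,\sigma_r(V)^2\dist(U,V)^2\qquad(U,V\in\R^{n\times r}).
\end{equation}
The second is Fan's inequality: $\tr(AB)\le\sum_i\lambda_i(A)\lambda_i(B)$ for Hermitian $A,B$. For real symmetric matrices, equality holds exactly when one orthogonal matrix diagonalizes both with nonincreasing diagonals \cite{Theobald}. Von Neumann's trace inequality is the corresponding statement, with its equality case, for singular value decompositions.

\medskip\noindent\textbf{Assumptions.} We need curvature only between $\Xo$ and low-rank points.
\begin{assumption}\label{ass:f}
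The function $f:\Sym^n\to\R$ is differentiable and $0<\mu\le L$. For every $X\succeq0$ of rank at most $r$,
\[
\ip{\nabla f(X)-\Go}{X-\Xo}\ \ge\ \max\Big\{\mu\|X-\Xo\|_F^2,\ \tfrac1L\|\nabla f(X)-\Go\|_{(r)}^2\Big\}.
\]
\end{assumption}
In \cite{Park16}, $f$ is convex, $L$-smooth, and $\mu$-strongly convex on matrices of rank $r$. This implies Assumption~\ref{ass:f}: the first bound is the sum of two strong convexity inequalities, and the second follows from co-coercivity of $\nabla f$.

\section{The \palgo{} algorithm under spectral constraints}\label{sec:alg}
The iteration is that of \cite{Park16}:
\begin{equation}\label{eq:iter}
U_{t+1}=\Pi_\C\big(U_t-\eta\nabla f(U_tU_t^\top)U_t\big),
\end{equation}
where $\Pi_\C$ returns a nearest point of $\C$. The step size proposed there is
\begin{equation}\label{eq:step}
\eta=\frac{1}{128\,(L\|X_0\|_2+\|\nabla f(X_0)\|_2)},\qquad X_0=U_0U_0^\top .
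\end{equation}
Under Assumption~\ref{ass:C}, a projection costs one SVD of an $n\times r$ matrix and one convex problem in $r$ variables (Lemma~\ref{lem:projform}).

\subsection{What can go wrong with constraints?}
\begin{proposition}\label{prop:bad}
Let $n=2$, $r=1$, $\|\Uo\|_F=1$ and $f(X)=\frac12\|X-\Xo\|_F^2-\nu\tr X$, so that $\mu=L=1$. In both cases below, $\Xo$ solves \eqref{eq:X}.
\begin{enumerate}
\item[(a)] Let $\C'=\{\tr X\le1\}$ and $0<\varphi\le\frac1{10}$, and suppose that $\eta\nu\to\frac1{128}$ as $\nu\to\infty$. There is $U_0\in\C$ with $\dist(U_0,\Uo)=\sin\varphi$ such that $\dist(U_1,\Uo)>\dist(U_0,\Uo)$ for all large $\nu$.
\item[(b)] Let $\nu=2$, $0<s<1/\sqrt2$, $c=\sqrt{1-s^2}$, $\Uo=(c,s)^\top$ and $\C'=\{\tr X\le1,\ X_{11}\le c^2\}$. For every $\eta>0$, the iteration \eqref{eq:iter} has a fixed point at distance $2s$ from $\Uo$.
\end{enumerate}
\end{proposition}

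All the step sizes used in \cite{Park16} satisfy the condition in (a). Taking $\varphi\le\frac1{200}$ therefore contradicts Theorem 3.1 of that paper. The gap is in the proof of its descent lemma, where a multiple of $\|U_t\|_F^2$ is discarded as nonnegative. In terms of the scaling factor $\xi$ of the projection, its coefficient is $-(1-\xi)/64+O((1-\xi)^2)$.

In (b), the set $\C$ is a norm ball, and $s$ can tend to zero while $\mu$, $L$, $\|\Go\|_2$ and $\lambda_r$ stay fixed. So no radius depending only on these quantities is valid for all convex constraints.

\subsection{Theoretical guarantees}
\begin{theorem}[Local linear convergence]\label{thm:main}
Let Assumptions~\ref{ass:C} and~\ref{ass:f} hold, and let $\Xo$ be a solution of \eqref{eq:X} of rank $r$. Suppose that
\begin{equation}\label{eq:hyp}
\dist(U_0,\Uo)\le\frac1{30}\sqrt{\frac\mu L}\;\sigma_r(\Uo)\qquad\text{and}\qquad 0<\eta\le\frac1{100\beta}.
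\end{equation}
Then every projection in \eqref{eq:iter} is unique, and for all $t\ge0$,
\begin{equation}\label{eq:rate}
\dist(U_t,\Uo)^2\le\tfrac65\,\alpha^t\dist(U_0,\Uo)^2,
\end{equation}
where $\alpha=1-\frac12\eta\mu\sigma_r(\Xo)$. The step size \eqref{eq:step} is admissible and gives
\[
\alpha\le1-\frac{\mu\,\sigma_r(\Xo)}{300\,(L\|\Xo\|_2+\|\nabla f(\Xo)\|_2)} .
\]
\end{theorem}

The radius exceeds that of \cite{Park16} by the factor $\frac{20}{3}\sqrt{L/\mu}\,\lambda_1/\lambda_r$, and the constant $300$ replaces $550$. The point $U_0$ need not be feasible. By Proposition~\ref{prop:bad}(a), the factor $\frac65$ cannot be replaced by $1$.

Noise may give the solution of \eqref{eq:X} a rank larger than $r$. The next result allows for this.

\begin{theorem}\label{thm:noisy}
Let $\Uo$ be a local minimizer of \eqref{eq:U} of rank $r$, and let Assumptions~\ref{ass:C} and~\ref{ass:f} hold. Suppose that $u^\top\Go u-v^\top\Go v\le\mu\lambda_r/10$ for all unit vectors $u\in\operatorname{range}\Xo$ and $v\in\ker\Xo$. Then \eqref{eq:hyp} implies \eqref{eq:rate} with $\alpha=1-\frac14\eta\mu\lambda_r$.
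\end{theorem}

\begin{proposition}[Optimality]\label{prop:sharp}
Let $0<\mu<L$, let $\Xo\succeq0$ have rank $r<n$, and let $\C'$ be any Schatten norm ball containing $\Xo$. Each of the following occurs for some $\mu$-strongly convex, $L$-smooth quadratic $f$ minimized at $\Xo$.
\begin{enumerate}
\item[(a)] Some $U$ with $0<\dist(U,\Uo)\le\sqrt{8\mu/L}\,\sigma_r(\Uo)$ is a fixed point of \eqref{eq:iter} for every $\eta$.
\item[(b)] For every $\eta\le1/(100\beta)$, there are starting points at arbitrarily small positive distance from $\Uo$ with $\dist(U_t,\Uo)^2\ge(1-4\eta\mu\lambda_r)^t\dist(U_0,\Uo)^2$ for all $t$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Key lemmas.} Both theorems use the optimality of $\Xo$ only through the inequality
\begin{equation}\label{eq:opt}
\ip{\Go}{UU^\top-\Xo}\ge-\varepsilon\|P_\perp U\|_F^2\qquad\text{for all }U\in\C,
\end{equation}
with $\varepsilon=0$ and $\varepsilon=\mu\lambda_r/10$ respectively. In all lemmas we assume \eqref{eq:opt} for one of these values, Assumptions~\ref{ass:C} and~\ref{ass:f}, and $0<\eta\le1/(100\beta)$.

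Taking $U=Q\Uo$ in \eqref{eq:opt}, for all orthogonal $Q$, shows that $\Xo$ and $-\Go-\varepsilon P_\perp$ attain equality in Fan's inequality. After an orthogonal change of coordinates we thus have $\Xo=\diag(\lambda_1,\dots,\lambda_r,0,\dots,0)$ and $W:=I-\eta\Go=\diag(w_1,\dots,w_n)$, where
\begin{equation}\label{eq:w}
w_1\ge\dots\ge w_r,\qquad w_j\le w_r+\eta\varepsilon\ \ (j>r),\qquad 0.99\le w_i\le1.01\ \ (1\le i\le n).
\end{equation}
We work with $Z=W^{1/2}U$. Put $\gamma_i=w_i\lambda_i$ and $\Gamma=\diag(\gamma_1,\dots,\gamma_r)$, so that $\gamma_1\ge\dots\ge\gamma_r$. We may take $\Zo:=W^{1/2}\Uo=\binom{\Gamma^{1/2}}{0}$. Define
\begin{equation}\label{eq:split}
\begin{aligned}
\mathcal G(Z)&=(I-\eta\Xi)Z,\qquad\text{where }\ \Xi=W^{-1/2}\big(\nabla f(UU^\top)-\Go\big)W^{-1/2},\\
\mathcal P(Z)&=W^{1/2}\,\Pi_\C(W^{1/2}Z).
\end{aligned}
\end{equation}
Since $W^{1/2}\mathcal G(Z)=U-\eta\nabla f(UU^\top)U$, the iteration \eqref{eq:iter} is exactly $Z_{t+1}=\mathcal P(\mathcal G(Z_t))$. Here $\mathcal G$ is an unconstrained step whose gradient vanishes at the solution, and $\mathcal P$ is a \palgo{} step for the linear objective $\ip{\Go}{X}$.

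For an $r\times r$ matrix $Y\succ0$, the measured relative entropy of $\Gamma$ with respect to $Y$ is
\begin{equation}\label{eq:D}
D(Y)=\max_{H\in\Sym^r}\big\{\ip{\Gamma}{H}-\ip{Y}{e^H-I}\big\}\ \ge0 .
\end{equation}
For $Z=\binom AB$ with an invertible top block $A\in\R^{r\times r}$, our Lyapunov function is
\[
\Phi(Z)=D(AA^\top)+\|B\|_F^2+\|BA^{-1}\Gamma^{1/2}\|_F^2 .
\]
Finally, let $\vartheta(Z)=\dist(Z,\Zo)/\sqrt{\gamma_r}$, $\bar\mu=\mu/1.01^2$, $\bar L=L/0.99^2$ and $\kappa=\bar L/\bar\mu\ge1$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $Z=\binom AB$ and $\vartheta=\vartheta(Z)$. If $A$ is invertible, then $\Phi(Z)\ge2\gamma_r\big(\frac{\vartheta}{1+\vartheta}\big)^2$. If $\vartheta<1$, then $A$ is invertible and
\[
\Phi(Z)\le2\gamma_r\Big(\frac{\vartheta}{1-\vartheta}\Big)^2,\qquad
\|BA^{-1}\|_2\le\frac{\vartheta}{1-\vartheta},\qquad
\frac{I}{(1+\vartheta)^{2}}\preceq e^H\preceq\frac{I}{(1-\vartheta)^{2}}
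\]
for every maximizer $H$ in the definition of $D(AA^\top)$.
\end{lemma}

\begin{lemma}[Projection lemma]\label{lem:proj}
If $Z$ has an invertible top block, then $\mathcal P(Z)$ is uniquely defined, has an invertible top block, and
\[
\big(1-\tfrac{2\eta\varepsilon}{0.99}\big)\,\Phi(\mathcal P(Z))\le\Phi(Z).
\]
\end{lemma}

\begin{lemma}[Descent lemma]\label{lem:desc}
If $\vartheta(Z)\le\frac1{27\sqrt\kappa}$, then $\mathcal G(Z)$ has an invertible top block and
\[
\Phi(\mathcal G(Z))\le\big(1-\tfrac12\eta\mu\lambda_r\big)\Phi(Z).
\]
\end{lemma}

\subsection{Main differences with \cite{Park16}}
The argument of \cite{Park16} expands $\dist^2$ and follows the scalar $\xi$ through the expansion. A general spectral projection has no such scalar, and $\dist^2$ is not monotone even for the ball. In our proof, the constraint and $\Go$ are both handled by Lemma~\ref{lem:proj}. That lemma is global, and for $\varepsilon=0$ it loses nothing. The radius is then determined by the unconstrained step alone.

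The last term of $\Phi$ makes $\Phi/\dist^2$ tend to the same limit, $2$, in every direction. This is what allows Lemma~\ref{lem:desc} to hold for arbitrarily large $L/\mu$.

\section{Applications}\label{sec:app}
\subsection{Quantum state tomography}
Let $f(X)=\frac12\|\mathcal A(X)-y\|^2$. Suppose that $\mathcal A$ has the restricted isometry property
\[
(1-\delta)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2\qquad(E\in\Sym^n,\ \operatorname{rank}E\le2r)
\]
for some $\delta<1$. With $E=X-\Xo$, the inner product in Assumption~\ref{ass:f} equals $\|\mathcal A(E)\|^2$. For symmetric $F$ of rank at most $r$, we have $\ip{\mathcal A^*\mathcal A(E)}{F}\le\sqrt{1+\delta}\,\|\mathcal A(E)\|\,\|F\|_F$. So the assumption holds with $\mu=1-\delta$ and $L=1+\delta$.

The relative radius is therefore $\frac1{30}\sqrt{(1-\delta)/(1+\delta)}$. The one stated in \cite{Kyr18} is $\frac1{200}\frac{1-\delta_{4r}}{1+\delta_{4r}}\frac{\lambda_r}{\lambda_1}$, where $\delta_{4r}$ is the isometry constant at rank $4r$. We may also impose the physical normalization $\tr X=1$, for which $\C$ is a sphere. For complex states, the proofs apply with conjugate transposes, the real part of the trace inner product, and squared moduli of entries.

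\subsection{Bounds on the spectrum}
The constraint $\|X\|_2\le b$ is enforced by clipping the singular values of $U$ at $\sqrt b$. A purity bound $\tr X^2\le b$ or an entropy bound $-\tr X\log X\ge b$ can be combined with $\tr X=1$. These projections are not scalings in general, and the theorems apply to them with the same constants.

\section{Discussion}\label{sec:disc}
Up to absolute factors, a convex spectral constraint does not reduce the worst-case radius of convergence of factored gradient descent. The best constant lies between $\frac1{30}$ and $\sqrt8$, and we have not determined it. Our results require $\Uo$ to have full column rank. They do not cover the entrywise $\ell_1$ constraint of sparse phase retrieval. By Proposition~\ref{prop:bad}(b), a uniform radius for that constraint would have to use more than its convexity.

\appendix
\section{Proofs of local convergence}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:noisy}}
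\emph{Condition \eqref{eq:opt}.} In Theorem~\ref{thm:main}, first-order optimality for \eqref{eq:X} gives \eqref{eq:opt} with $\varepsilon=0$.

In Theorem~\ref{thm:noisy}, the curve $e^{sS}\Uo$ lies in $\C$ for every skew-symmetric $S$. Differentiating the objective at $s=0$ shows that $\Go$ commutes with $\Xo$. Next, let $X\in\C'$ be positive semidefinite, with range inside that of $\Xo$. For $0\le s\le1$, the matrix $(1-s)\Xo+sX$ has a factor in $\C$ that tends to $\Uo$ as $s\to0$. Hence $\ip{\Go}{X-\Xo}\ge0$.

With $\varepsilon=\mu\lambda_r/10$, the range of $\Xo$ is spanned by eigenvectors for the $r$ smallest eigenvalues of $\Go+\varepsilon P_\perp$. Given $U\in\C$, Fan's inequality then yields an orthogonal conjugate $X$ of $UU^\top$, with range inside that of $\Xo$, such that
\[
\ip{\Go+\varepsilon P_\perp}{UU^\top}\ge\ip{\Go}{X}\ge\ip{\Go}{\Xo}.
\]
This is \eqref{eq:opt}.

\medskip\noindent\emph{Induction.} Write $\vartheta_t=\vartheta(Z_t)$. By \eqref{eq:hyp} and \eqref{eq:w},
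\[
\vartheta_0\le\Big(\frac{101}{99}\Big)^{3/2}\frac1{30\sqrt\kappa}\le\frac1{29\sqrt\kappa}.
\]
Suppose that $\vartheta_s\le1/(27\sqrt\kappa)$ for all $s<t$. Lemmas~\ref{lem:desc} and~\ref{lem:proj} show that $Z_t$ is uniquely defined, has an invertible top block, and satisfies $\Phi(Z_t)\le\alpha^t\Phi(Z_0)$. For Theorem~\ref{thm:noisy} this uses $2\eta\varepsilon/0.99\le x/4$ and $1-x/2\le(1-x/4)^2$, where $x=\eta\mu\lambda_r\le\frac1{100}$. By Lemma~\ref{lem:comp},
\[
\frac{\vartheta_t}{1+\vartheta_t}\le\frac{\alpha^{t/2}\vartheta_0}{1-\vartheta_0},
\qquad\text{so}\qquad
\vartheta_t\le\frac{\alpha^{t/2}\vartheta_0}{1-2\vartheta_0}\le\frac{29}{27}\alpha^{t/2}\vartheta_0\le\frac1{27\sqrt\kappa}.
\]
This closes the induction. Returning to $U_t$ gives \eqref{eq:rate}, because $\frac{101}{99}(\frac{29}{27})^2<\frac65$.

\medskip\noindent\emph{The step size \eqref{eq:step}.} The bound on $\dist(U_0,\Uo)$ gives $\|X_0-\Xo\|_F\le\frac{61}{900}\lambda_1$. Since $X_0-\Xo$ has rank at most $2r$, Assumption~\ref{ass:f} gives $\|\nabla f(X_0)-\Go\|_{(r)}\le\sqrt2L\|X_0-\Xo\|_F$. Thus $L\|X_0\|_2+\|\nabla f(X_0)\|_2$ differs from $\beta$ by at most $(1+\sqrt2)\frac{61}{900}\beta<\beta/6$. It follows that $\frac1{150\beta}\le\eta\le\frac1{100\beta}$. \qed

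\subsection{Proof of Lemma~\ref{lem:comp}}
Let $Y\succ0$. Write $H=\sum_ih_io_io_i^\top$ with $(o_i)$ an orthonormal basis, and put $p_i=o_i^\top\Gamma o_i$ and $\rho_i=(o_i^\top Yo_i/p_i)^{1/2}$. For a fixed basis, the objective in \eqref{eq:D} is maximized exactly when $e^{h_i}=\rho_i^{-2}$. Hence
\begin{equation}\label{eq:basis}
D(Y)=\max_{(o_i)}\ \sum_ip_i\big(\rho_i^2-1-2\log\rho_i\big).
\end{equation}
The set of bases is compact, so the maximum in \eqref{eq:D} is attained.

Choose an orthogonal $R$ minimizing $\delta=\|A-\Gamma^{1/2}R\|_F$. Then $\gamma_r\vartheta^2=\delta^2+\|B\|_F^2$ and $\|\Gamma^{-1/2}A-R\|_2\le\vartheta$. So the singular values of $\Gamma^{-1/2}A$ lie in $[1-\vartheta,1+\vartheta]$. For $\vartheta<1$, this shows that $A$ is invertible and gives the bound on $\|BA^{-1}\|_2$. It also gives
\begin{equation}\label{eq:Tcomp}
\frac{\|B\|_F}{1+\vartheta}\le\|BA^{-1}\Gamma^{1/2}\|_F\le\frac{\|B\|_F}{1-\vartheta}.
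\end{equation}
Here and below, the lower bounds require only that $A$ be invertible.

Take $Y=AA^\top$. For every basis,
\[
\sum_ip_i(\rho_i-1)^2=\sum_i\big(\|A^\top o_i\|-\|R^\top\Gamma^{1/2}o_i\|\big)^2\le\delta^2 .
\]
Since $p_i\ge\gamma_r$, we get $|\rho_i-1|\le\vartheta$, which proves the bounds on $e^H$.

The value $\delta^2$ is attained by an eigenbasis of the matrix $S\succ0$ with $S\Gamma S=Y$. Indeed, the $\rho_i$ are then the eigenvalues of $S$, and the sum equals $\|S\Gamma^{1/2}-\Gamma^{1/2}\|_F^2$. This is at least $\delta^2$, because $S\Gamma^{1/2}$ is $A$ times an orthogonal matrix.

Finally, $\rho^2-1-2\log\rho=(\rho-1)^2+2\int_1^\rho\frac{s-1}{s}\,ds$. So \eqref{eq:basis} yields
\[
\Big(1+\frac1{1+\vartheta}\Big)\delta^2\le D(Y)\le\Big(1+\frac1{1-\vartheta}\Big)\delta^2 .
\]
Together with \eqref{eq:Tcomp}, this proves both bounds on $\Phi$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}
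We need two auxiliary results, proved in Sections~\ref{sec:projform} and~\ref{sec:ent}. Let $\mathcal K=\{x\in\R^r_+:\diag(x,0)\in\C'\}$. This set is closed, convex and permutation invariant, and it contains $(\lambda_1,\dots,\lambda_r)$.

\begin{lemma}\label{lem:projform}
Let $V=Q\diag(v)R^\top$ be a thin SVD of an $n\times r$ matrix of rank $r$. Its projection onto $\C$ is unique and equals $U^+=Q\diag(\sqrt x)R^\top$, where $x$ minimizes $\sum_i(\sqrt{x_i}-v_i)^2$ over $\mathcal K$. Moreover, $V=U^+K$ for some $K\succ0$ with
\[
\ip{K-I}{U^{+\top}U^+}\ge\sum_{i\le r}(\lambda_i(K)-1)\lambda_i .
\]
\end{lemma}

For invertible $A\in\R^{r\times r}$, put
\[
\Lambda(A)=\|A\|_F^2-D(AA^\top)=\min_{H\in\Sym^r}\big\{\ip{AA^\top}{e^H}-\ip{\Gamma}{H}\big\}.
\]
Write $W=\diag(W_1,W_2)$ with $W_1$ of size $r\times r$.

\begin{lemma}\label{lem:ent}
Let $A$ be invertible and $Y=AA^\top$.
\begin{enumerate}
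\item[(a)] $\Lambda(W_1A)\ge\Lambda(A)+2\sum_{i\le r}\gamma_i\log w_i$.
\item[(b)] $\Lambda(AK)\le\Lambda(A)+2\sum_{i\le r}\gamma_i\log\lambda_i(K)$ for every $K\succ0$.
\item[(c)] Let $H$ be a maximizer in \eqref{eq:D} and $N=\frac12(e^HY+Ye^H)-\Gamma$. If $\|H\|_2\le\frac1{10}$, then $\|N\|_F\le\frac12\|H\|_2\|Y-\Gamma\|_F$.
\end{enumerate}
\end{lemma}

Let $Z=\binom AB$. Apply Lemma~\ref{lem:projform} to $V=W^{1/2}Z$, and write $k_i=\lambda_i(K)$ and $Z^+=W^{1/2}U^+=\binom{A^+}{B^+}$. Then $Z^+K=WZ$, that is,
\begin{equation}\label{eq:blocks}
A^+K=W_1A,\qquad B^+K=W_2B .
\end{equation}
In particular $A^+$ is invertible. Apply Lemma~\ref{lem:ent}(a) to $A$ and Lemma~\ref{lem:ent}(b) to $A^+$. With $\log s\le s-1$, this gives
\begin{equation}\label{eq:logpart}
\Lambda(A)-\Lambda(A^+)\le2\sum_{i\le r}w_i\lambda_i\log\frac{k_i}{w_i}\le2\sum_{i\le r}(k_i-w_i)\lambda_i .
\end{equation}
On the other hand,
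\begin{align}
\|Z^+\|_F^2-\|Z\|_F^2&\le2\ip{Z^+}{Z^+-Z}\nonumber\\
&\stackrel{(i)}{=}2\ip{W-I}{U^+U^{+\top}}-2\ip{K-I}{U^{+\top}U^+}\nonumber\\
&\stackrel{(ii)}{\le}2\sum_{i\le r}(w_i-k_i)\lambda_i+2\eta\varepsilon\|P_\perp U^+\|_F^2 .\label{eq:quadpart}
\end{align}
Here $(i)$ uses $\ip{Z^+}{Z}=\ip{U^+}{U^+K}$, and $(ii)$ uses \eqref{eq:opt} and Lemma~\ref{lem:projform}.

When we add \eqref{eq:logpart} and \eqref{eq:quadpart}, the two sums cancel. Since $\|Z\|_F^2-\Lambda(A)=D(AA^\top)+\|B\|_F^2$, we obtain, with $c=\eta\varepsilon/0.99$,
\[
D(A^+A^{+\top})+(1-2c)\|B^+\|_F^2\le D(AA^\top)+\|B\|_F^2 .
\]
For the last term of $\Phi$, \eqref{eq:blocks} gives $B^+(A^+)^{-1}=W_2BA^{-1}W_1^{-1}$. By \eqref{eq:w}, each entry of $BA^{-1}\Gamma^{1/2}$ is therefore multiplied by a number in $(0,1+c]$. The lemma follows from $(1-2c)(1+c)^2\le1$ and $D\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:desc}}
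Write $Z=\binom AB$, $P=\Xi Z$ and $Z'=\mathcal G(Z)=Z-\eta P=\binom{A'}{B'}$. Put
\[
E=ZZ^\top-\Zo Z^{\star\top},\qquad d=\dist(Z,\Zo),\qquad q=\ip{\Xi}{E},\qquad g=\|\Xi\|_{(r)},
\]
and define $E'$ from $Z'$ in the same way. Since $E=W^{1/2}(UU^\top-\Xo)W^{1/2}$, the number $q$ is the inner product in Assumption~\ref{ass:f}. With \eqref{eq:w}, that assumption gives $q\ge\bar\mu\|E\|_F^2$ and $g^2\le\bar Lq$. As $E$ has rank at most $2r$, it follows that
\begin{equation}\label{eq:gE}
g\|E\|_F\le\sqrt\kappa\,q,\qquad g\le\sqrt2\,\bar L\|E\|_F .
\end{equation}

\noindent\emph{Step 1: a priori bounds.} Let $\theta=\frac1{25\sqrt\kappa}\le0.04$ and $z=1.04\sqrt{\gamma_1}$. Then $\|Z\|_2\le z$, $\|E\|_F\le2zd$, $\|P\|_F\le gz$, and
\[
\eta\bar Lz^2\le\frac{1.01\cdot1.04^2}{100\cdot0.99^2}\le\frac1{89},
\qquad\text{so}\qquad s:=\eta g^2z^2\le\frac q{89}.
\]
By \eqref{eq:gE}, $\|Z'-Z\|_F\le2\sqrt2\,\eta\bar Lz^2d\le0.032\,d$. Hence $\vartheta(Z')\le\theta$ and $\|Z'\|_2\le z$.

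By Lemma~\ref{lem:comp}, $A$ and $A'$ are invertible. Let $T=BA^{-1}$, $T'=B'(A')^{-1}$ and $Y'=A'A'^\top$, and let $H$ be a maximizer for $D(Y')$. The same lemma gives
\begin{equation}\label{eq:small}
\|T\|_2,\ \|T'\|_2\le1.05\,\theta,\qquad\|H\|_2\le2.1\,\theta,\qquad\|I-e^H\|_2\le2.2\,\theta .
\end{equation}

\noindent\emph{Step 2: the first two terms of $\Phi$.} Let $\Omega=\diag(I-e^H,I)$, so that $\|\Omega\|_2\le1$. Using $H$ as a trial point for $D(AA^\top)$, we get
\begin{align}
D(Y')+\|B'\|_F^2-D(AA^\top)-\|B\|_F^2
&\le\ip{\Omega}{Z'Z'^\top-ZZ^\top}\nonumber\\
&=-2\eta\ip{\Omega Z'}{P}-\eta^2\ip{\Omega P}{P}\nonumber\\
&\le-2\eta\ip{\Xi}{\Omega Z'Z'^\top}+3\eta s .\label{eq:two}
\end{align}
The last line uses $P=\Xi Z'+\eta\Xi P$ and $|\ip{\Xi\Omega Z'}{P}|\le g^2z^2$. In blocks,
\[
\Omega Z'Z'^\top=\begin{pmatrix}(I-e^H)Y'&(I-e^H)E'_{12}\\E'_{21}&E'_{22}\end{pmatrix}.
\]
The symmetric part of $(I-e^H)Y'$ is $E'_{11}-N$, with $N$ as in Lemma~\ref{lem:ent}(c) for $Y'$.

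\medskip\noindent\emph{Step 3: the last term of $\Phi$.} We have $(-T'\ \ I)Z'=0$ and $Z'=(I-\eta\Xi)\binom ITA$. Therefore $T'-T=-\eta\,(-T'\ \ I)\,\Xi\binom IT$. Put $M=T'\Gamma$. Since $T'Y'=E'_{21}$, we have $M=E'_{21}-T'E'_{11}$. By convexity of the squared norm,
\begin{equation}\label{eq:three}
\|T'\Gamma^{1/2}\|_F^2-\|T\Gamma^{1/2}\|_F^2\le2\ip{M}{T'-T}
=-2\eta\ip{\Xi}{\begin{pmatrix}-T'^\top M&-T'^\top MT^\top\\M&MT^\top\end{pmatrix}}.
\end{equation}

\noindent\emph{Step 4: conclusion.} Add \eqref{eq:two} and \eqref{eq:three}. Because $\Xi$ is symmetric, one copy of $E'_{21}$ may be moved to the upper right block as $E'_{12}$. This gives
\[
\Phi(Z')-\Phi(Z)\le-2\eta\ip{\Xi}{E'+F}+3\eta s,
\]
where
\[
F=\begin{pmatrix}-N-T'^\top M&(I-e^H)E'_{12}-T'^\top MT^\top\\-T'E'_{11}&MT^\top\end{pmatrix}.
\]
Each block of $F$ has rank at most $r$. Also $\|E'_{12}\|_F\le\|E'\|_F/\sqrt2$ and $\|M\|_F\le0.75\|E'\|_F$. We bound the six terms of $F$ in reading order, using \eqref{eq:rnorm}, \eqref{eq:small} and Lemma~\ref{lem:ent}(c):
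\[
|\ip{\Xi}{F}|\le(1.05+0.79+1.56+0.04+1.05+0.79)\,\theta g\|E'\|_F\le6\theta g\|E'\|_F .
\]
From $E'-E=-\eta(PZ'^\top+ZP^\top)$, \eqref{eq:rnorm} and \eqref{eq:gE}, we get
\[
\ip{\Xi}{E'}\ge q-2s,\qquad g\|E'\|_F\le\sqrt\kappa\,q+2s .
\]
Thus $|\ip{\Xi}{F}|\le0.24\,q+0.48\,s$, and
\[
\Phi(Z')-\Phi(Z)\le-\eta\,(1.52\,q-7.96\,s)\le-1.43\,\eta q .
\]
By \eqref{eq:tu}, $q\ge0.828\,\bar\mu\gamma_rd^2$. By \eqref{eq:w}, $\bar\mu\gamma_r\ge0.97\mu\lambda_r$. By Lemma~\ref{lem:comp}, $d^2\ge0.46\,\Phi(Z)$. The lemma follows, since $1.43\cdot0.828\cdot0.97\cdot0.46>\frac12$. \qed

\subsection{Proof of Lemma~\ref{lem:projform}}\label{sec:projform}
The function $\psi(x)=\sum_i(\sqrt{x_i}-v_i)^2$ is strictly convex and coercive on $\R^r_+$, so it has a unique minimizer $x$ on $\mathcal K$. All $x_i$ are positive. Otherwise, moving a fraction $s$ of the way toward $(\lambda_1,\dots,\lambda_r)$ would change $\psi$ by $-c\sqrt s+O(s)$ with $c>0$.

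A matrix $U$ lies in $\C$ exactly when its squared singular values form a point of $\mathcal K$. For such $U$, von Neumann's inequality gives
\[
\|U-V\|_F^2\ge\sum_i(\sigma_i(U)-v_i)^2\ge\psi(x),
\]
and $U^+$ attains this bound. By the equality case, every nearest point has the stated form for some SVD of $V$. Uniqueness of $x$ and symmetry of $\mathcal K$ give $x_i=x_j$ whenever $v_i=v_j$. So the choice of SVD does not matter.

Let $K=R\diag(v_i/\sqrt{x_i})R^\top$. Then $U^+K=V$. First-order optimality of $x$ says that
\[
\ip{K-I}{U^{+\top}U^+}=\sum_i\Big(\frac{v_i}{\sqrt{x_i}}-1\Big)x_i\ \ge\ \sum_i\Big(\frac{v_i}{\sqrt{x_i}}-1\Big)y_i\qquad(y\in\mathcal K).
\]
Take for $y$ the permutation of $(\lambda_1,\dots,\lambda_r)$ that is ordered like the numbers $v_i/\sqrt{x_i}$. \qed

\subsection{Proof of Lemma~\ref{lem:ent}}\label{sec:ent}
Let $H$ be any maximizer in \eqref{eq:D}, and define $N$ as in (c). Stationarity gives $\Gamma=\int_0^1e^{sH}Ye^{(1-s)H}\,ds$. In this proof, matrix entries are taken in an eigenbasis of $H$, with eigenvalues $h_i$. Put $m_{ij}=(h_i+h_j)/2$ and $x_{ij}=(h_i-h_j)/2$. Stationarity then gives
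\begin{equation}\label{eq:means}
(e^{H/2}Ye^{H/2})_{ij}=e^{m_{ij}}Y_{ij}=\frac{x_{ij}}{\sinh x_{ij}}\,\Gamma_{ij},
\qquad N_{ij}=(x_{ij}\coth x_{ij}-1)\,\Gamma_{ij},
\end{equation}
with values at $0$ defined by continuity. We use the classical formulas
\begin{align*}
\frac{x}{\sinh x}&=\int_\R e^{2\mathrm i\tau x}\,\frac{\pi\,d\tau}{2\cosh^2(\pi\tau)},\\
x\coth x-1&=\sum_{k\ge1}\frac{2x^2}{x^2+\pi^2k^2}=\sum_{k\ge1}\int_\R(1-e^{2\mathrm i\tau x})\,2\pi k\,e^{-2\pi k|\tau|}\,d\tau .
\end{align*}
The Hermitian matrix $\Gamma_\tau=e^{\mathrm i\tau H}\Gamma e^{-\mathrm i\tau H}$ has entries $e^{2\mathrm i\tau x_{ij}}\Gamma_{ij}$ and eigenvalues $\gamma_i$. Hence
\begin{equation}\label{eq:mix}
e^{H/2}Ye^{H/2}=\int_\R\Gamma_\tau\,\frac{\pi\,d\tau}{2\cosh^2(\pi\tau)},
\qquad N=\sum_{k\ge1}\int_\R(\Gamma-\Gamma_\tau)\,2\pi k\,e^{-2\pi k|\tau|}\,d\tau .
\end{equation}
The first integral is with respect to a probability measure.

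The function $D$ is finite and convex on the positive definite cone, so it is locally Lipschitz. Thus $\Lambda(A_s)$ is absolutely continuous along any smooth curve $(A_s)_{0\le s\le1}$ of invertible matrices. Fixing a minimizer $H$ at time $s$ gives a smooth majorant that touches $\Lambda(A_s)$ at that time. So, wherever the derivative exists,
\begin{equation}\label{eq:env}
\tfrac{d}{ds}\Lambda(A_s)=2\big\langle e^HA_s,\ \dot A_s\big\rangle .
\end{equation}
In (a) and (b) we apply \eqref{eq:mix} with $Y=A_sA_s^\top$.

\medskip\noindent(a) Take $A_s=e^{sJ}A$ with $J=\log W_1$. Then \eqref{eq:env} equals $2\ip{J}{\Gamma+N}$. By \eqref{eq:w}, $\ip{J}{\Gamma}=\sum_i\lambda_i(J)\gamma_i$, so Fan's inequality gives $\tr(J\Gamma_\tau)\le\ip{J}{\Gamma}$ for all $\tau$. By \eqref{eq:mix}, $\ip{J}{N}\ge0$. Integrating over $s\in[0,1]$ proves (a).

\medskip\noindent(b) Take $A_s=Ae^{sJ}$ with $J=\log K$. Then \eqref{eq:env} equals $2\ip{J}{A_s^\top e^HA_s}$. The matrix $A_s^\top e^HA_s$ is orthogonally similar to $e^{H/2}Ye^{H/2}$. By \eqref{eq:mix} it is therefore an average of unitary conjugates of $\Gamma$. Fan's inequality bounds the derivative by $2\sum_i\gamma_i\lambda_i(J)$, and integration proves (b).

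\medskip\noindent(c) Let $h=\|H\|_2$, $a^2=\sum_{ij}x_{ij}^2\Gamma_{ij}^2$ and $b^2=\sum_{ij}m_{ij}^2\Gamma_{ij}^2$, with $a,b\ge0$. Then $|x_{ij}|,|m_{ij}|\le h$, and
\[
b^2-a^2=\sum_{ij}h_ih_j\Gamma_{ij}^2=\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2\ge0 .
\]
Since $0\le x\coth x-1\le x^2/3$, \eqref{eq:means} gives $\|N\|_F\le ha/3$. It also gives
\[
e^{m_{ij}}(Y-\Gamma)_{ij}=(1-e^{m_{ij}})\Gamma_{ij}-\Big(1-\frac{x_{ij}}{\sinh x_{ij}}\Big)\Gamma_{ij}.
\]
Now $|1-e^m|\ge e^{-h}|m|$ for $|m|\le h$, and $0\le1-x/\sinh x\le x^2/6$. Therefore
\[
e^h\|Y-\Gamma\|_F\ge e^{-h}b-ha/6\ge(e^{-h}-h/6)\,a .
\]
For $h\le\frac1{10}$ this gives $a\le\frac32\|Y-\Gamma\|_F$, and (c) follows. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}
In both cases $\Xo$ is feasible and minimizes each of the two terms of $f$ on $\C'$.

\medskip\noindent(a) Let $v$ be a unit vector at angle $\varphi$ from $\Uo$, and let $U_0=(\cos\varphi)v$. Then $\dist(U_0,\Uo)=\sin\varphi$. As $\nu\to\infty$, the point to be projected tends to $\frac{129}{128}(\cos\varphi)v$, which has norm larger than $1$. So $U_1\to v$, and $\dist(U_1,\Uo)\to2\sin(\varphi/2)>\sin\varphi$.

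\medskip\noindent(b) Here $\C=\{u:\|u\|\le1,\ |u_1|\le c\}$. At $u=(c,-s)^\top$ we have $\dist(u,\Uo)=2s$ and
\[
-\nabla f(uu^\top)u=u+(1-2s^2)\Uo=2s^2u+2c(1-2s^2)\,(1,0)^\top .
\]
This is a nonnegative combination of the outer normals of the two constraints active at $u$. Hence $u$ is a fixed point. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Choose $\Uo$ with orthogonal columns, the last of which, $u^\star$, has norm $\sqrt{\lambda_r}$.

\medskip\noindent(a) Let $s\in(0,1)$ solve $s/\sqrt{2-s^2}=2\sqrt{\mu L}/(\mu+L)$, and put $c=\sqrt{1-s^2}$. Then $s\le\sqrt{8\mu/L}$. In the span of $u^\star$ and a null vector of $\Xo$, choose orthonormal $v,v_\perp$ with $u^\star=\sqrt{\lambda_r}(cv+sv_\perp)$. Obtain $U$ from $\Uo$ by replacing $u^\star$ with $\sqrt{\lambda_r}\,cv$. This decreases one singular value and leaves the others unchanged. So $U\in\C$ and $0<\dist(U,\Uo)\le s\sqrt{\lambda_r}$.

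Let $E=UU^\top-\Xo$ and $S=-v_\perp v_\perp^\top$. Then $\|E\|_F=\lambda_rs\sqrt{2-s^2}$ and $\ip{E}{S}=\lambda_rs^2$. The angle between $E$ and $S$ thus has cosine $2\sqrt{\mu L}/(\mu+L)$. Their span therefore has an orthonormal basis in which $E$ is parallel to $(\sqrt L,\sqrt\mu)$ and $S$ is parallel to $(\sqrt\mu,\sqrt L)$.

Let $\mathcal H$ act as $\diag(\mu,L)$ in this basis, and as multiplication by $\mu$ on the orthogonal complement in $\Sym^n$. Take $f(X)=\frac12\ip{X-\Xo}{\mathcal H(X-\Xo)}$. Then $\nabla f(UU^\top)=\mathcal HE$ is a multiple of $S$. Since $SU=0$, the point $U$ is fixed.

\medskip\noindent(b) Take $f(X)=\frac\mu2\|X-\Xo\|_F^2$ and replace $u^\star$ by $a_0u^\star$ with $0<a_0<1$. The iterates keep this form and remain feasible, with
\[
1-a_{t+1}=(1-a_t)\big(1-\eta\mu\lambda_r\,a_t(1+a_t)\big)\ge(1-a_t)(1-2\eta\mu\lambda_r)>0 .
\]
Since $\dist(U_t,\Uo)=(1-a_t)\sqrt{\lambda_r}$, squaring proves the claim. \qed

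\section{Initialization}
A standard warm start, also suggested in \cite{Park16,Tu}, reaches the ball in \eqref{eq:hyp}. Suppose that $f$ is $\mu$-strongly convex and $L$-smooth on all of $\Sym^n$, and that $\Xo$ solves \eqref{eq:X}. Run $k$ projected gradient steps on \eqref{eq:X} from $0$ with step size $1/L$. Each step contracts the distance to $\Xo$ by the factor $1-\mu/L$. Let $U_0U_0^\top$ be a best rank-$r$ approximation of the result. Truncation at most doubles the error, so
\[
\|U_0U_0^\top-\Xo\|_F\le2(1-\mu/L)^k\|\Xo\|_F .
\]
By \eqref{eq:tu}, $U_0$ satisfies \eqref{eq:hyp} once $k\ge\frac L\mu\log\big(66\sqrt{L/\mu}\,\|\Xo\|_F/\lambda_r\big)$. The number of $n\times n$ eigendecompositions is thus independent of the target accuracy.

\end{document}
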